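# Minimax estimation of the speed of mean reversion in a generalised Ornstein–Uhlenbeck process with many level shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalised Ornstein–Uhlenbeck (OU) process is observed continuously on $[0,T]$. Its speed of mean reversion $a\ge0$ is constant. The coefficients of its mean function, which include an intercept, change at most $m$ times, at unknown non-random dates and by arbitrary amounts. For every $(a,m,T)$ we determine, up to constants, how accurately $a$ can be estimated, and we attain this rate without knowing $m$. For $a$ in a compact subinterval of $(0,\infty)$, the normal limit law of the classical maximum likelihood estimator is uniformly attainable if and only if $m=o(\sqrt T)$. Uniformly consistent estimation is possible if and only if $m=o(T\sqrt{\log T})$. When changes are allowed under both hypotheses, the boundary for distinguishing mean reversion from a unit root is $aT\asymp(1+m)/\sqrt{\log(e+m)}$.

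## 1. Introduction

We consider the generalised OU process of Dehling et al. (2010), with coefficients that shift over time:

$$dX_t=\Big(\sum_{k=1}^p\mu_k(t)\varphi_k(t)-aX_t\Big)dt+\sigma\,dW_t,\qquad 0\le t\le T. \tag{1.1}$$

Here $W$ is a standard Brownian motion, the $\varphi_k$ are known functions, usually seasonal, and $\boldsymbol\mu=(\mu_1,\dots,\mu_p)^\top$ is a step function. In models of interest rates (Vasicek, 1977) and commodity prices (Schwartz, 1997), the speed $a$ determines how long a shock lasts.

Change points in this process were studied by Dehling et al. (2014) and by Chen, Mamon and Nkurunziza (2016). Chen, Mamon and Davison (2016) treated a fixed number of changes separated by stretches proportional to $T$, along the lines of Bai and Perron (1998). They estimated the number and dates of the changes and then the drift in each regime.

Their analysis of Brent oil prices motivates this paper. For March 1993 to September 2008 they obtain the speed $0.005$, which is practically a unit root. One change point inserted in February 1999 raises the speeds to $0.638$ and $0.329$, but their information criterion does not support that change point. The evidence for mean reversion thus depends on a change that the data cannot confirm. We ask what can be learnt about the speed when there may be many changes, none of which need be detectable.

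That breaks can imitate persistence has been known since Perron (1989). Unit root tests allowing a fixed number of breaks at unknown dates include those of Zivot and Andrews (1992), Kapetanios (2005) and Carrion-i-Silvestre et al. (2009). The closest estimation results concern stationary noise added to a step function in discrete time. Chakar et al. (2017) estimate an AR(1) coefficient at the parametric rate for a fixed number of shifts. Tecuapetla-Gómez and Munk (2017) and Gallagher et al. (2022) use differencing, and allow the number of shifts to grow as a vanishing fraction of the sample size. We know of no minimax lower bound for the speed that depends on the number of shifts.

We make three contributions.

1. We construct finite-sample confidence sets for $a$, and an estimator that does not use $m$, with
$$T^2|\hat a^2-a^2|=O_P\Big(n^{3/2}+\frac{nm}{\log\{e+m^2/(1+aT)\}}\Big),\qquad n=1+aT+m. \tag{1.2}$$
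This holds uniformly in $a\ge0$, $T$ and $m$, and in the sizes and non-random dates of the shifts.
2. We prove that (1.2) is the local minimax rate at every $(a,m,T)$.
3. For $a$ bounded away from zero and infinity, we show that the limit law $\mathrm N(0,2a)$ is uniformly attainable exactly when $m=o(\sqrt T)$.

In particular, a fixed positive speed remains consistently estimable even when the number of shifts per unit time tends to infinity, provided that it is $o(\sqrt{\log T})$.

The logarithm in (1.2) has a precedent for independent data. Comminges et al. (2021) found the rate $d^{-1/2}\vee s/\{d\log(e+s^2/d)\}$ for the variance of $d$ Gaussian observations with $s$ non-zero means; see also Cai and Jin (2010). Our upper bound reduces (1.1) to a family of such problems and borrows their use of the characteristic function.

The lower bound uses the duality between moment matching and polynomial inequalities, as in Lepski et al. (1999) and Cai and Low (2011). The new obstacle is that a shift reaches the observed path through the unknown speed, so two speeds have different sets of possible mean paths. Lemma C.3 overcomes this.

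Section 2 states the assumptions, and Section 3 introduces the statistic on which our procedures rest. Section 4 gives the estimators. Section 5 gives the lower bounds and the resulting thresholds, and Section 6 concludes. The proofs are in the appendices.

## 2. Problem description

**Assumption 1.** The functions $\varphi_1,\dots,\varphi_p$ are known and locally square integrable, and $\varphi_1\equiv1$.

**Assumption 2.** The speed $a\ge0$ is constant. The function $\boldsymbol\mu$ belongs to the class $\mathcal M_m$ of non-random $\mathbb R^p$-valued step functions with at most $m$ jumps in $(0,T)$. The initial value is non-random, and the whole path on $[0,T]$ is observed.

Periodicity and orthogonality of the $\varphi_k$ are not needed. The quadratic variation reveals $\sigma>0$, and subtracting $X_0$ only alters $\mu_1$ by a constant. We therefore take $\sigma=1$ and $X_0=0$, and write $P_{a,\boldsymbol\mu}$ for the law of $X$. Define

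$$w(a)=1+aT,\qquad n(a)=w(a)+m,\qquad L(a)=\log\Big(e+\frac{m^2}{w(a)}\Big),$$

$$\psi_m(a)=n(a)^{3/2}+\frac{m\,n(a)}{L(a)}. \tag{2.1}$$

The function $\psi_m$ is increasing in $a$, and $\psi_m\le2n^2$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(dt)$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The constant $C$ may change from line to line, and never depends on $a$, $T$, $m$ or $\boldsymbol\mu$.

## 3. Prior MLE-based results and a symmetric statistic

For the classical OU process with $a>0$ and no change point, the maximum likelihood estimator (MLE) satisfies $\sqrt T(\hat a-a)\to\mathrm N(0,2a)$. Dehling et al. (2010) proved asymptotic normality for a periodic mean. Chen, Mamon and Davison (2016) extended it to estimated regimes, using the fact that each date is recovered with bounded error. Under Assumption 2 the dates cannot in general be recovered, so we proceed without them.

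Call a smooth function $\chi$ on an interval $I\subset[0,T]$ *admissible* if it vanishes at both ends of $I$ and

$$\int_I\chi\varphi_k\,dt=\int_I\chi'\varphi_k\,dt=0,\qquad k=1,\dots,p.$$

For two trial speeds $a$ and $b$, set

$$Z_\chi(a,b)=\int_I\{(a+b)\chi-\chi'\}\,dX_t+ab\int_I\chi X_t\,dt. \tag{3.1}$$

This statistic is symmetric in $(a,b)$. Its variance depends on which of the two speeds is the true one.

**Proposition 3.1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Under $P_{a,\boldsymbol\mu}$, for every $b$, the statistic $Z_\chi(a,b)$ equals $\int_I(b\chi-\chi')\,dW$ plus a non-random term. That term is zero if $\boldsymbol\mu$ has no jump inside $I$. For admissible $\chi,\tilde\chi$ on $I$, the covariance of $Z_\chi(a,b)$ and $Z_{\tilde\chi}(a,b)$ is $b^2\langle\chi,\tilde\chi\rangle+\langle\chi',\tilde\chi'\rangle$.*

*(ii) Every interval $I$ carries an admissible $\chi$ with $\|\chi'\|=1$ and $\|\chi\|=\kappa|I|$, where $\kappa=1/\{(2p+1)\pi\}$.*

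*Proof:* See Appendix A.

A large shift affects the path for a long time. By (i), it affects (3.1) only on the interval that contains it.

## 4. Estimation of the speed and properties of the estimators

### 4.1. Confidence sets

Divide $[0,T]$ into $N$ equal windows, and fix in each a function as in Proposition 3.1(ii). Let $F_{N,a,b}$ be the empirical distribution function of the $N$ statistics (3.1). Then $F_{N,a,b}=F_{N,b,a}$, which permits pairwise comparisons in the spirit of Birgé (1983).

Let $\mathcal C(\lambda,v)$ be the set of distribution functions of $G*\mathrm N(0,v)$, where the probability measure $G$ satisfies $G(\mathbb R\setminus\{0\})\le\lambda$. For a constant $\gamma>0$, put

$$v_N(b)=1+\Big(\frac{\kappa bT}{N}\Big)^2,\qquad \epsilon_N(a)=\frac{\gamma L(a)}{\{Nw(a)\}^{1/4}}.$$

Define $\mathcal A_m$ as the set of $a\ge0$ such that

$$\inf_{F\in\mathcal C(m/N,\,v_N(b))}\ \sup_x|F_{N,a,b}(x)-F(x)|\le\epsilon_N(a) \tag{4.1}$$

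for every power of two $N>w(a)$ and every $b\in[0,N/T]$. The sets $\mathcal A_m$ increase with $m$.

**Proposition 4.1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) For an absolute constant $C_0$, we have $P_{a,\boldsymbol\mu}(a\notin\mathcal A_m)\le7C_0/\{\gamma L(a)\}$.*

*(ii) For every path, any two points $a<b$ of $\mathcal A_m$ satisfy $T^2(b^2-a^2)\le C\psi_m(a)$, where $C$ depends only on $p$ and $\gamma$.*

*Proof:* See Appendix B.

With $\gamma=7C_0/\alpha$, the set $\mathcal A_m$ has coverage at least $1-\alpha$ for every $T$ and every $\boldsymbol\mu\in\mathcal M_m$.

### 4.2. Estimation with an unknown number of change points

Take $\gamma=1$. Let $\hat a$ be the smallest point of the first non-empty set among $\mathcal A_0,\mathcal A_1,\dots$, and let $\hat a=0$ if all of them are empty.

**Proposition 4.2.** *Suppose that Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is $C=C(p,\varepsilon)$ such that, for all $T>0$, $m\ge0$ and $a\ge0$,*

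$$\sup_{\boldsymbol\mu\in\mathcal M_m}P_{a,\boldsymbol\mu}\big(T^2|\hat a^2-a^2|>C\psi_m(a)\big)\le\varepsilon.$$

*Proof:* See Appendix B.

### 4.3. Asymptotic normality

Fix $0<\underline a<\bar a<\infty$, and let $m=m_T$ be a given sequence.

**Proposition 4.3.** *Suppose that Assumptions 1 and 2 hold and that $m_T=o(\sqrt T)$. Then there is an estimator $\check a$, which may depend on $(m_T)$, $\underline a$ and $\bar a$, such that*

$$\sup_{a\in[\underline a,\bar a]}\ \sup_{\boldsymbol\mu\in\mathcal M_{m_T}}\ \sup_x\Big|P_{a,\boldsymbol\mu}\Big(\sqrt{\tfrac T{2a}}\,(\check a-a)\le x\Big)-\Phi(x)\Big|\longrightarrow0. \tag{4.2}$$

*Proof:* See Appendix B.

## 5. The number of change points that can be tolerated

The next result shows that Proposition 4.2 cannot be improved anywhere.

**Proposition 5.1.** *Suppose that Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ with the following property. Let $T>0$, $m\ge0$ and $0\le a_0<a_1$ satisfy $T^2(a_1^2-a_0^2)\le c\,\psi_m(a_0)$. Then every test $\phi$ satisfies*

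$$\sup_{\boldsymbol\mu\in\mathcal M_m}E_{a_0,\boldsymbol\mu}\phi+\sup_{\boldsymbol\mu\in\mathcal M_m}E_{a_1,\boldsymbol\mu}(1-\phi)\ge1-\varepsilon.$$

*Consequently, any estimator of $a^2$ has error at least $(a_1^2-a_0^2)/2$, with worst-case probability at least $(1-\varepsilon)/2$, under one of the two speeds.*

**Proposition 5.2.** *Under Assumptions 1 and 2, if some estimator satisfies (4.2), then $m_T=o(\sqrt T)$.*

*Proofs:* See Appendices C and D.

By Propositions 4.2 and 5.1, the local minimax rate for $a$ itself is $\min\{\psi_m(a)/(aT^2),\sqrt{\psi_m(a)}/T\}$. For $aT\ge1$ it takes four forms.

| Number of change points | Order of the minimax error for $a$ |
|---|---|
| $m\le\sqrt{aT}$ | $\sqrt{a/T}$ |
| $\sqrt{aT}\le m\le aT$ | $m\big/\big[T\log\{e+m^2/(aT)\}\big]$ |
| $aT\le m\le aT\sqrt{\log(e+m)}$ | $m^2\big/\{aT^2\log(e+m)\}$ |
| $m\ge aT\sqrt{\log(e+m)}$ | $m\big/\{T\sqrt{\log(e+m)}\}$ |

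**Corollary 5.1.** *Under Assumptions 1 and 2, uniformly over $a\in[\underline a,\bar a]$ and $\boldsymbol\mu\in\mathcal M_{m_T}$:*

*(i) the normal law (4.2) is attainable if and only if $m_T=o(\sqrt T)$;*

*(ii) the rate $T^{-1/2}$ is attainable if and only if $m_T=O(\sqrt T)$;*

*(iii) consistent estimation is possible if and only if $m_T=o(T\sqrt{\log T})$.*

**Corollary 5.2.** *Under Assumptions 1 and 2, consider testing $a=0$, with $\boldsymbol\mu\in\mathcal M_m$ unknown under both hypotheses. Put $b_m=(1+m)/\sqrt{\log(e+m)}$ and fix $\alpha\in(0,1/2)$.*

*(i) With $\gamma=7C_0/\alpha$, the test that rejects when $0\notin\mathcal A_m$ has level at most $\alpha$. Its power is at least $1-\alpha$ whenever $aT\ge C(p,\alpha)\,b_m$.*

*(ii) No test of level $\alpha$ has worst-case power above $2\alpha$ at any speed with $0<aT\le c(\alpha)\,b_m$.*

*Proofs:* See Appendix D.

## 6. Conclusion

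For a continuously observed generalised OU process with constant speed, (2.1) gives the exact order of the accuracy that is possible under $m$ unknown level shifts. The optimal procedures do not locate the shifts. For a series such as the Brent prices, the sets $\mathcal A_m$ show which speeds remain compatible with the data as the allowed number of shifts increases.

By conditioning, the upper bounds also cover shifts generated by a hidden regime process independent of $W$. They do not cover shifts triggered by the path itself. If the speed also changes, they apply on any fixed stretch where it is constant. The lower bounds hold a fortiori for discretely sampled data, but we have proved the upper bounds only for a continuous record. We have not optimised the constants or studied the numerical implementation of (4.1).

## Appendix A. Proof of Proposition 3.1

(i) Since $\chi$ vanishes at the ends of $I$, we have $\int_I\chi\,dX=-\int_I\chi'X\,dt$. Hence

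$$Z_\chi(a,b)=\int_I(b\chi-\chi')(dX_t+aX_t\,dt). \tag{A.1}$$

Substituting (1.1) gives the Wiener integral plus $\int_I(b\chi-\chi')\sum_k\mu_k\varphi_k\,dt$. By admissibility, the latter is zero when $\boldsymbol\mu$ is constant inside $I$. The covariance formula follows from $\langle\chi,\tilde\chi'\rangle+\langle\chi',\tilde\chi\rangle=0$.

(ii) Measure $t$ from the left end of $I$. Admissibility imposes $2p$ linear conditions on combinations of the functions $\sin(\pi kt/|I|)$. There is a non-zero solution using $1\le k\le2p+1$, and it has $\|\chi\|/\|\chi'\|\ge\kappa|I|$. There is another using $2p+2\le k\le4p+2$, and it has $\|\chi\|/\|\chi'\|<\kappa|I|$. The segment joining them avoids zero, so the ratio equals $\kappa|I|$ somewhere on it. Normalising completes the proof. ∎

## Appendix B. Proofs of the propositions in Section 4

**Lemma B.1.** *Let $1\le v<v'\le2$, $F\in\mathcal C(\lambda,v)$ and $F'\in\mathcal C(\lambda,v')$, with $\sup|F-F'|\le\epsilon$. If $q\ge1$ and $\theta:=2\lambda+10e^{q/2}\epsilon\le1/2$, then $v'-v\le36\,\theta/q$.*

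*Proof.* The function $f(z)=\cos(\sqrt q\,z)e^{-z^2/2}$ has total variation at most $\sqrt{2\pi q}+2\le5\sqrt q$. Its mean under $\mathrm N(x,v)$ is

$$g(v)\,e^{-x^2/(2+2v)}\cos\frac{\sqrt q\,x}{1+v},\qquad\text{where }\ g(v)=(1+v)^{-1/2}e^{-qv/(2+2v)}.$$

Thus $\int f\,dF\ge(1-2\lambda)g(v)$ and $\int f\,dF'\le g(v')$. Integration by parts gives

$$(1-2\lambda)g(v)\le g(v')+5\sqrt q\,\epsilon.$$

Since $g(v)\ge e^{-q/3}/\sqrt3$ and $5\sqrt{3q}\,e^{q/3}\le10e^{q/2}$, we obtain $g(v')/g(v)\ge1-\theta$. On $[1,2]$ we have $(\log g)'\le-q/18$. Therefore $q(v'-v)/18\le-\log(1-\theta)\le2\theta$. ∎

**Proof of Proposition 4.1.** We first note measurability. The members of $\mathcal C(\lambda,v)$ with $v\ge1$ are uniformly Lipschitz. So the left side of (4.1) is continuous in $(X,a,b)$, with the uniform norm on paths. It follows that $\{(X,a):a\in\mathcal A_m\}$ is closed, and that $\hat a$ is well defined and measurable.

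(i) Let $a$ be the true speed. At most $m$ windows have a jump in their interior. By Proposition 3.1, $EF_{N,a,b}\in\mathcal C(m/N,v_N(b))$ for every $b$.

By (A.1), the statistic of window $j$ has the form $bU_j-V_j$, where the pairs $(U_j,V_j)$ are independent and do not depend on $b$. Hence

$$D_N=\sup_{b,x}|F_{N,a,b}(x)-EF_{N,a,b}(x)|$$

is bounded by the discrepancy of these pairs over half-planes. Half-planes form a Vapnik–Chervonenkis class, so $ED_N\le C_0/\sqrt N$ for an absolute constant $C_0$. This bound follows from symmetrisation and chaining, and needs independence but not identical distributions (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

By Markov's inequality, summing over the powers of two $N>w(a)$,

$$P(a\notin\mathcal A_m)\le\sum_N\frac{C_0}{\gamma L(a)}\Big(\frac{w(a)}N\Big)^{1/4}\le\frac{7C_0}{\gamma L(a)}.$$

(ii) Write $w,n,L$ for the values at $a$. Set $q=\max(1,L/8)$ and $\beta=n^{-1/2}+m/n\le2$.

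Let $N>n(b)$ be a power of two. We have $\epsilon_N(b)\le\epsilon_N(a)$ and $F_{N,a,b}=F_{N,b,a}$. Therefore $\mathcal C(m/N,v_N(a))$ and $\mathcal C(m/N,v_N(b))$ contain members within $3\epsilon_N(a)$ of each other. In Lemma B.1 this gives

$$\theta=\frac{2m}N+30e^{q/2}\epsilon_N(a)\le\frac{2m}N+\frac{Ce^{L/8}}{(Nw)^{1/4}}.$$

We claim that $e^{L/8}(nw)^{-1/4}\le C\beta$. If $m\le w$, then $n\le2w$ and the left side is at most $C(1+m/\sqrt w)/\sqrt w$. If $m>w$, the left side is at most $Cm^{1/4}n^{-1/4}\le C$, while $\beta\ge1/2$. This proves the claim, and so

$$\theta\le C_1\beta\,(n/N)^{1/4}$$

for some $C_1=C_1(\gamma)\ge1$.

Choose $N$ in $(An(b),2An(b)]$, where $A=(4C_1)^4$. Then $\theta\le1/2$, and Lemma B.1 yields

$$T^2(b^2-a^2)\le\frac{36N^2\theta}{\kappa^2q}\le C\,n(b)^{7/4}n^{1/4}\,\frac\beta L. \tag{B.1}$$

The left side is at least $T^2(b-a)^2=(n(b)-n)^2$, and $\beta/L\le2$. Hence $n(b)\le Cn$. Inserting this in (B.1) gives the bound $Cn^2\beta/L\le C\psi_m(a)$. ∎

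**Proof of Proposition 4.2.** Choose $A$ with $7C_0/\log(e+A^2)\le\varepsilon$, and let $k=m+\lceil A\sqrt{w(a)}\rceil$. Since $\boldsymbol\mu\in\mathcal M_k$, Proposition 4.1(i) with $k$ in place of $m$ gives $a\in\mathcal A_k$ with probability at least $1-\varepsilon$.

On that event $\hat a\in\mathcal A_k$, because the sets are nested. Proposition 4.1(ii) and the monotonicity of $\psi_k$ give $T^2|\hat a^2-a^2|\le C\psi_k(a)$. Replacing $m$ by $k$ multiplies $n(a)$ by at most $A+2$ and increases $L(a)$. Since $k-m\le(A+1)\sqrt{n(a)}$, we conclude that $\psi_k(a)\le C\psi_m(a)$. ∎

**Proof of Proposition 4.3.** Fix an integer $h\ge1$, and use $\lfloor T/h\rfloor$ windows of length $h$. In window $j$, the span of the first $h^2+2p$ sines contains an $h^2$-dimensional space of admissible functions. Choose an orthonormal basis $(\chi_{jk})_k$ of this space whose derivatives are also orthogonal, ordered so that $\omega_{jk}=\|\chi_{jk}'\|$ increases with $k$. By interlacing of eigenvalues,

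$$\pi k/h\le\omega_{jk}\le\pi(k+2p)/h,\qquad1\le k\le h^2. \tag{B.2}$$

Let $g_h(z)=2h^2\{1-e^{1/(2h^2)}\cos(z/h)\}$. For a standard normal variable $\zeta$,

$$Eg_h(\sqrt{1+t}\,\zeta)=2h^2(1-e^{-t/(2h^2)})=t+O(t^2),\qquad Eg_h(\zeta)^2=4h^4(\cosh h^{-2}-1). \tag{B.3}$$

With $v_{jk}=\omega_{jk}^2+(a^2+b^2)/2$, define the symmetric function

$$\Theta(a,b)=\frac{a^2+b^2}2-\frac{\sum_{j,k}v_{jk}^{-1}\,g_h\big(Z_{\chi_{jk}}(a,b)/\sqrt{v_{jk}}\big)}{\sum_{j,k}v_{jk}^{-2}}.$$

Let $B=\{b\ge0:|b-\hat a|\le T^{-1/3}\}$. Let $\tilde a$ be the least minimiser over $a'\in B$ of the oscillation of $\Theta(a',\cdot)$ on $B$. Put $\check a=\sqrt{\Theta(\tilde a,\tilde a)_+}$.

Now let $a$ be the true speed. For fixed $h$, the estimates below are uniform in $a\in[\underline a,\bar a]$, in $\boldsymbol\mu\in\mathcal M_{m_T}$, and in $|b-a|\le2T^{-1/3}$. Let $\Theta^0(b)$ be $\Theta(a,b)$ with each $Z_{\chi_{jk}}(a,b)$ replaced by its Wiener integral. Then:

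- Since $g_h$ is bounded, $\Theta(a,b)-\Theta^0(b)=O(m_T/T)=o(T^{-1/2})$.
- The Wiener integrals are independent, with variances $v_{jk}+(b^2-a^2)/2$. By (B.3), $E\Theta^0(b)=a^2+O(T^{-2/3})$.
- The derivative of $\Theta^0(b)-E\Theta^0(b)$ is a sum over windows of independent centred terms, each of $L^2$ norm $O(1/T)$. Integrating in $b$ shows that $\Theta^0-E\Theta^0$ has oscillation $O_P(T^{-5/6})$.

By Proposition 4.2, $a\in B$ with probability tending to one. The oscillation of $\Theta(a,\cdot)$ on $B$ is then $o_P(T^{-1/2})$, and so is that of $\Theta(\tilde a,\cdot)$. By symmetry,

$$\Theta(\tilde a,\tilde a)=\Theta(a,\tilde a)+o_P(T^{-1/2})=\Theta^0(a)+o_P(T^{-1/2}).$$

The variable $\Theta^0(a)-a^2$ is a sum of independent centred terms of size $O(1/T)$. Its variance is $Eg_h(\zeta)^2\big/\sum_{j,k}(\omega_{jk}^2+a^2)^{-2}$. Let $T\to\infty$ and then $h\to\infty$. By (B.2) and (B.3),

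$$Eg_h(\zeta)^2\to2,\qquad\frac1T\sum_{j,k}(\omega_{jk}^2+a^2)^{-2}\to\frac1\pi\int_0^\infty\frac{d\omega}{(\omega^2+a^2)^2}=\frac1{4a^3}.$$

Thus $T$ times the variance tends to $8a^3$, which becomes $2a$ after taking the square root of $\Theta$. By the Berry–Esseen theorem, the left side of (4.2) has $\lim_{h}\limsup_{T}$ equal to zero. Letting $h=h_T$ increase slowly enough proves (4.2). ∎

## Appendix C. Lemmas for the lower bounds

In Appendices C and D, only the intercept $\mu=\mu_1$ is non-zero. Write

$$\delta=a_1-a_0,\qquad s^2=a_1^2-a_0^2\ge\delta^2,\qquad R_if(t)=\int_0^te^{-a_i(t-u)}f(u)\,du,\qquad S=I+\delta R_0.$$

The identity $R_0-R_1=\delta R_1R_0$ gives $S^{-1}=I-\delta R_1$ and $R_1S=R_0$.

### C.1. Reduction to signals in white noise

The path $X$ is a function of $Y_t=X_t+a_1\int_0^tX_u\,du$. Under the speed $a_1$ we have $dY=\mu\,dt+dW$. Under $a_0$ we have

$$dY=S\mu\,dt+dW+\delta O_t\,dt,\qquad O_t=\int_0^te^{-a_0(t-u)}dW_u.$$

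The covariance of $dW+\delta O_t\,dt$ is that of white noise plus the kernel

$$\delta e^{-a_0|t-u|}+\delta^2\operatorname{Cov}(O_t,O_u)=\delta e^{-a_0(t+u)}+s^2\operatorname{Cov}(O_t,O_u).$$

On $[0,T]$, this kernel is the covariance of

$$\xi_t=\xi_0e^{-a_0t}+s\int_0^{t\wedge T}e^{-a_0(t-u)}dB_u, \tag{C.1}$$

where $\xi_0\sim\mathrm N(0,\delta)$, and $\xi_0$, $W$ and the Brownian motion $B$ are independent.

We must therefore compare two signals in white noise, $\xi+S\mu^0$ and $\mu^1$. Here $\mu^0$ and $\mu^1$ are random step functions that we may choose, and $\mu^0$ must be independent of $\xi$.

Let $\mathcal H=L^2(\mathbb R_+)$ and $W(g)=\int g\,dW$. Put

$$H_2(g)=W(g)^2-\|g\|^2,\qquad\mathcal E(g)=e^{W(g)-\|g\|^2/2}-1.$$

For a random element $\Xi$ of $\mathcal H$ independent of $W$, let $Q_\Xi$ be the law of $W+\int_0^\cdot\Xi\,dt$. Its density with respect to Wiener measure is $1+E_\Xi\mathcal E(\Xi)$, where $E_\Xi$ averages over $\Xi$ only.

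The component of $\mathcal E(g)$ in the $k$th Wiener chaos has squared norm $\|g\|^{2k}/k!$. The first two components are $W(g)$ and $H_2(g)/2$. If $\mathsf P_K$ projects onto the sum $\mathcal W_K$ of the chaoses of orders $1,\dots,K$, then

$$\|(I-\mathsf P_K)\mathcal E(g)\|_2\le2^{-K/2}e^{\|g\|^2}. \tag{C.2}$$

For a finite measure $\nu$ on $\mathcal H$, let $\mathrm{CP}(\nu)$ denote the sum of the points of a Poisson process with intensity $\nu$.

**Lemma C.1.** *For $i=0,1$, let $\Xi_i=\eta_i+\Gamma_i+\mathrm{CP}(\nu_i)$, where $\eta_i\in\mathcal H$, the element $\Gamma_i$ is centred Gaussian in $\mathcal H$, and the summands are independent. Put*

$$\ell_i=W(\eta_i)+\tfrac12E_{\Gamma_i}H_2(\Gamma_i)+\int\mathcal E(g)\,\nu_i(dg).$$

*Then $d_{TV}(Q_{\Xi_0},Q_{\Xi_1})\le\frac12\|\ell_0-\ell_1\|_1$.*

*Proof.* Drop the index, and let $g_t=t\eta+\sqrt t\,\Gamma$ and $\Xi^t=g_t+\mathrm{CP}(t\nu)$. We have $\|(I-\mathsf P_2)\mathcal E(g)\|_2\le\|g\|^3e^{\|g\|^2/2}$. Fernique's theorem then gives, in $L^2$ as $t\to0$,

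$$E_\Gamma\mathcal E(g_t)=tW(\eta)+\tfrac t2E_\Gamma H_2(\Gamma)+O(t^{3/2}).$$

Also $\|\mathcal E(g+g_t)-\mathcal E(g)\|_1\le\|g_t\|$ for fixed $g$ and $g_t$, and two or more Poisson points occur with probability $O(t^2)$. So the density of $Q_{\Xi^t}$ is $1+t\ell+o(t)$ in $L^1$.

In law, $\Xi_i$ is the sum of $k$ independent copies of $\Xi_i^{1/k}$. Adding a common independent signal cannot increase total variation. Exchanging the copies one at a time gives

$$d_{TV}(Q_{\Xi_0},Q_{\Xi_1})\le k\,d_{TV}\big(Q_{\Xi_0^{1/k}},Q_{\Xi_1^{1/k}}\big)\longrightarrow\tfrac12\|\ell_0-\ell_1\|_1.\qquad∎$$

### C.2. Step functions with a local effect

Assume in this subsection that $0\le a_0<a_1\le1$. All constants here are absolute.

Let $J$ be a union of at most four cells $[j,j+1)$, with $j\ge0$ an integer. Let $V_i(J)$ consist of the $f\in\mathcal H$ such that both $f$ and $R_if$ vanish outside $J$. Equivalently, $f$ vanishes outside $J$ and $\int fe^{a_it}dt=0$ over each component of $J$. The operator $S$ maps $V_0(J)$ onto $V_1(J)$.

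Let $\mathcal D_i$ be the set of step functions in $V_i(J)$, and let $\#f$ count the jumps of $f$ after extending it by zero to $\mathbb R$. Let $\Pi:\mathcal H\to V_1(J)$ be the projection that restricts a function to $J$ and subtracts, on each component, its mean with weight $e^{a_1t}$. For a bounded interval $I$,

$$\Pi1_I\in\mathcal D_1,\qquad\#\Pi1_I\le10,\qquad\|\Pi1_I\|\le C|I|^{1/2}. \tag{C.3}$$

Define

$$\|r\|_*=\sup\Big\{\langle g,r\rangle:\ g\in\mathcal H,\ \Big|\int_Ig\Big|\le|I|^{1/2}\text{ for all bounded intervals }I\Big\}.$$

Taking $g=r/\|r\|$ shows that $\|r\|\le\|r\|_*$. Write $\|r\|_{BV}$ for the total variation on $\mathbb R$. If $r$ is supported in an interval $I$, integration by parts gives

$$\|r\|_*\le|I|^{1/2}\|r\|_{BV}. \tag{C.4}$$

**Lemma C.2.** *For $f\in\mathcal D_1$ and an integer $k\ge1$, there is $f_0\in\mathcal D_0$ with $\#f_0\le\#f+8k$ and $\|Sf_0-f\|_*\le C\delta\|f\|/\sqrt k$.*

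*Proof.* The function $x=\delta R_1f$ is supported in $J$ and has $\|x\|_{BV}\le4\delta\|f\|$. Moreover $f-x=S^{-1}f\in V_0(J)$.

Cut $J$ into intervals $I$ of length $1/k$. Let $\bar x$ equal, on each $I$, the mean of $x$ with weight $e^{a_0t}$. Then $f_0=f-\bar x$ lies in $\mathcal D_0$ and has at most $\#f+8k$ jumps. Also

$$Sf_0-f=\sum_ISy_I,\qquad y_I=(x-\bar x)1_I.$$

Since $y_I$ has weighted mean zero, $Sy_I$ is supported in $I$. Its total variation is at most $C$ times the variation of $x$ on $I$. Now apply (C.4) and sum over $I$. ∎

The next lemma is the main step. It shows that rare step functions, placed under both speeds, can compensate for a local change in the mean or covariance of the signal. The error is exponentially small in $K$, while the cost is of order $\sqrt K$ for a mean and $K$ for a covariance.

**Lemma C.3.** *Let $K\ge2$ be an integer with $K\delta^2\le1$. For $r,r_u\in V_1(J)$ and a finite signed measure $\omega$, let either*

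$$\ell=W(r),\quad\beta=\sqrt K\,\|r\|_*,\qquad\text{or}\qquad\ell=\int H_2(r_u)\,\omega(du),\quad\beta=K\int\|r_u\|_*^2\,|\omega|(du),$$

*and suppose that $\beta<\infty$. Then there are finitely supported positive measures $\nu$ on $\mathcal D_0$ and $\nu^\vartheta$ on $\mathcal D_1$, with $\nu^\vartheta$ affine in $\vartheta\in[-1,1]$, such that each integrates $(1+\#f)^2$ to at most $C\beta$, and*

$$\Big\|\vartheta\ell+\int\mathcal E(Sf)\,\nu(df)-\int\mathcal E(f)\,\nu^\vartheta(df)\Big\|_2\le C2^{-K/2}\beta. \tag{C.5}$$

*The measure $\nu$ does not depend on $\vartheta$.*

*Proof.* We may assume that $\beta>0$.

*Step 1: a derivative bound.* Let $P$ be a continuous polynomial of degree at most $K$ on $\mathcal H$. Put

$$G(g)=P(g)e^{-\|g\|^2},\qquad M(G)=\sup_{f\in\mathcal D_1}\frac{|G(f)|}{(1+\#f)^2}<\infty.$$

We claim that for $f\in\mathcal D_1$, $r\in V_1(J)$ and $j\ge1$,

$$|D^jG(f)[r,\dots,r]|\le M(G)(1+\#f)^2\,\sqrt{j!}\,\big(C\sqrt K\,\|r\|_*\big)^j. \tag{C.6}$$

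We use the inequality of Milne (1931): for a real polynomial $q$ of degree at most $k$, with $k\ge1$,

$$\sup_x\big|(q(x)e^{-x^2})'\big|\le C\sqrt k\,\sup_x\big|q(x)e^{-x^2}\big|.$$

On any line in $\mathcal H$, parametrised by arc length from a suitable origin, $G$ has this form. So does each directional derivative of $G$, with the degree raised by one.

Take $b_i=\Pi1_{I_i}$ for intervals $I_1,\dots,I_j$. By (C.3), the affine space $f+\operatorname{span}(b_1,\dots,b_j)$ consists of elements of $\mathcal D_1$ with at most $\#f+10j$ jumps. Applying Milne's inequality $j$ times within this space gives

$$|D^jG(f)[b_1,\dots,b_j]|\le M(G)(1+\#f+10j)^2\prod_{i=1}^jC\sqrt{K+i-1}\;|I_i|^{1/2}.$$

Suppose that a continuous linear functional $\Lambda$ satisfies $|\Lambda(\Pi1_I)|\le|I|^{1/2}$ for all $I$. Representing $\Lambda\circ\Pi$ by an element of $\mathcal H$ shows that $|\Lambda(r)|\le\|r\|_*$ on $V_1(J)$. Apply this to each argument of $D^jG(f)$ in turn. Since $\prod_{i\le j}(K+i-1)\le K^jj!$ and $(1+10j)^2\le C^j$, we obtain (C.6).

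*Step 2: one-sided bounds imply two-sided bounds.* Define the costs

$$c_1(f)=(\#f)^2+e^{\|f\|^2}\ \text{ on }\mathcal D_1,\qquad c_0(f)=(\#f)^2+e^{\|Sf\|^2}\ \text{ on }\mathcal D_0.$$

Suppose that two polynomials $P^+,P^-$ as in Step 1 satisfy

$$P^\pm(f)\le c_1(f)\ \text{ on }\mathcal D_1,\qquad(P^++P^-)(Sf)\ge-c_0(f)\ \text{ on }\mathcal D_0. \tag{C.7}$$

We show that the associated functions $G^\pm$ have $M(G^\pm)\le C$.

Put $G=G^++G^-$ and fix $f\in\mathcal D_1$. By (C.7), $G^\pm(f)\le(1+\#f)^2$. The function $t\mapsto G(f+tr)$ is entire. By its Taylor series and (C.6), there is an absolute $\eta\in(0,1)$ such that

$$|G(f+r)-G(f)|\le\tfrac12M(G)(1+\#f)^2\qquad\text{whenever }r\in V_1(J),\ \|r\|_*\le\eta/\sqrt K. \tag{C.8}$$

Since $K\delta^2\le1$, Lemma C.2 with $k$ of order $1+\|f\|^2$ gives $f_0\in\mathcal D_0$ with

$$\|Sf_0-f\|_*\le\eta/\sqrt K,\qquad\#f_0\le\#f+C(1+\|f\|^2).$$

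In particular $\|f\|\le\|Sf_0\|+1$, so the Gaussian weight absorbs the additional jumps:

$$G(Sf_0)\ge-1-(\#f_0)^2e^{-\|Sf_0\|^2}\ge-C(1+\#f)^2.$$

By (C.8), $G(f)\ge-\{C+M(G)/2\}(1+\#f)^2$. Taking the supremum over $f$ gives $M(G)\le\max\{2,\,C+M(G)/2\}$. As $M(G)$ is finite, it is bounded by an absolute constant. Finally, $G^\pm=G-G^\mp$ supplies the lower bound for each of $G^\pm$.

*Step 3: duality.* In $\mathcal W_K\times\mathcal W_K$, let $\mathcal K$ be the closed convex hull of zero and the points

$$\frac{(\mathsf P_K\mathcal E(f),\,0)}{c_1(f)},\quad\frac{(0,\,\mathsf P_K\mathcal E(f))}{c_1(f)}\quad(f\in\mathcal D_1),\qquad-\frac{(\mathsf P_K\mathcal E(Sf),\,\mathsf P_K\mathcal E(Sf))}{c_0(f)}\quad(f\in\mathcal D_0).$$

Let $(\phi^+,\phi^-)$ have inner product at most one with every point of $\mathcal K$. Then $P^\pm(g)=E[\phi^\pm\mathcal E(g)]$ are polynomials of degree at most $K$ that vanish at zero and satisfy (C.7). Moreover,

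$$DG^\pm(0)[r]=E[\phi^\pm W(r)],\qquad D^2G^\pm(0)[r,r]=E[\phi^\pm H_2(r)].$$

Step 2 and (C.6) give $|E[\phi^\pm\ell]|\le C\beta$. By the separation theorem, $(\ell,-\ell)\in2C\beta\,\mathcal K$.

Approximate $(\ell,-\ell)$ to within $2^{-K/2}\beta$ by $2C\beta$ times a finite convex combination of the listed points. Its coefficients define measures $\nu^{1}$, $\nu^{-1}$ and $\nu$ with

$$\int c_1\,d\nu^{1}+\int c_1\,d\nu^{-1}+\int c_0\,d\nu\le2C\beta.$$

By (C.2), removing $\mathsf P_K$ adds an error of at most $2C\beta\,2^{-K/2}$. This proves (C.5) for $\vartheta=\pm1$. For other $\vartheta$, take $\nu^\vartheta=\frac{1+\vartheta}2\nu^{1}+\frac{1-\vartheta}2\nu^{-1}$. ∎

The variable inside the norm in (C.5) will be called the *residual*. It is centred and depends only on the increments of $W$ in $J$.

## Appendix D. Proofs of the results in Section 5

For random step functions $\mu^0,\mu^1$, let $\bar P_i$ be the mixture of the laws $P_{a_i,\mu^i}$. Our first construction uses few shifts per relaxation time $1/a$, and the second uses many.

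**Lemma D.1.** *Let $1/2\le a_0<a_1=1$ and $T\ge1$, and let $K\ge2$ be an integer with $Ks^2\le1$. There are $\mu^0,\mu^1$ such that*

$$d_{TV}(\bar P_0,\bar P_1)\le C\sqrt T\,2^{-K/2}Ks^2.$$

*The number of jumps of each is bounded by a variable whose mean and variance are at most $CTKs^2$.*

*Proof.* Let $\rho_u(t)=e^{-a_0(t-u)}1_{\{t\ge u\}}$. By (C.1),

$$E_\xi H_2(\xi)=\int H_2(\rho_u)\,\omega(du),$$

where $\omega$ has density $s^2$ on $[0,T]$ and an atom of mass $\delta\le s^2$ at zero.

We cut $\rho_u$ into local pieces. For integers $k\ge0$ let $\Lambda_k(t)=(1-|t-k|)_+$. With $x_u=R_1\rho_u$, put

$$\rho_{u,k}=\Lambda_k\rho_u+\Lambda_k'x_u.$$

Then $\sum_k\rho_{u,k}=\rho_u$ and $R_1\rho_{u,k}=\Lambda_kx_u$. Thus $\rho_{u,k}\in V_1([k-1,k+1)\cap\mathbb R_+)$.

For $t\ge u$ we have $0\le x_u(t)\le(t-u)e^{-(t-u)/2}$ and $x_u'=\rho_u-x_u$. Hence, for $u\in[j,j+1)$, the pieces with $k<j$ vanish, and (C.4) shows that

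$$g_{u,d}=e^{d/4}\rho_{u,j+d}\quad\text{satisfies}\quad\|g_{u,d}\|_*\le C,\qquad d\ge0.$$

By polarisation, $\frac12E_\xi H_2(\xi)=\sum_{0\le j\le T}\sum_{d,d'\ge0}\ell_{jdd'}$, where

$$\ell_{jdd'}=\tfrac18e^{-(d+d')/4}\int_{[j,j+1)}\big\{H_2(g_{u,d}+g_{u,d'})-H_2(g_{u,d}-g_{u,d'})\big\}\,\omega(du).$$

Apply Lemma C.3 to each $\ell_{jdd'}$ with $\vartheta=1$. The set $J_{jdd'}$ consists of the cells adjacent to $j+d$ and $j+d'$, and $\beta\le CKs^2e^{-(d+d')/4}$.

Let $\nu_0$ be the sum of all the resulting measures $\nu$, and $\nu_1$ the sum of all the measures $\nu^1$. Take $\mu^i=\mathrm{CP}(\nu_i)$. Since $\int(1+\#f)^2d\nu_i\le CTKs^2$, the assertion about jumps follows.

For fixed $(d,d')$, each $J_{jdd'}$ meets at most nine of the sets $J_{j'dd'}$. Residuals on disjoint sets are independent. Their sum over $j$ therefore has $L^2$ norm at most $C\sqrt T\,2^{-K/2}Ks^2e^{-(d+d')/4}$. Sum over $(d,d')$, and apply Lemma C.1 to $\xi+S\mu^0$ and $\mu^1$. ∎

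**Lemma D.2.** *Let $0\le a_0<a_1\le1$, let $T$ be a positive integer, and let $K\ge2$ be an integer with $Ks^2\le1$. There are $\mu^0,\mu^1$, each with at most $CT$ jumps on average, such that $d_{TV}(\bar P_0,\bar P_1)\le C\sqrt T\,2^{-K/2}$.*

*Proof.* Restrict $\xi$ to $[0,T]$. The function $\mu^1$ will reproduce the coarse part of $\xi$ directly, and Lemma C.3 will deal with the remainder.

*Conditioning.* Work on one cell $J=[j,j+1)$, in local time $t\in[0,1)$. With $\rho_u$ as before,

$$\xi_{j+t}=\xi_je^{-a_0t}+s\int_0^1\rho_u(t)\,dB_{j+u}.$$

Both $\xi_{j+1}$ and the constant $\xi-\Pi\xi$ on this cell are a multiple of $\xi_j$ plus a Wiener integral over the cell. Choose orthonormal $e_1,e_2\in L^2[0,1]$ whose span contains the two integrands. For $i=1,2$, set

$$\zeta_{ji}=\int_0^1e_i(u)\,dB_{j+u},\qquad r_i=\int_0^1e_i(u)\,\Pi\rho_u\,du.$$

Also set $\zeta_{j0}=a_0\xi_j/s$ and $r_0=\Pi(e^{-a_0\cdot})/a_0$, with $r_0=0$ if $a_0=0$.

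The functions $r_i$ and $\Pi\rho_u$ have total variation at most $C$. Each $\zeta_{ji}$ is centred Gaussian with variance at most one. For $i=0$ and $a_0>0$, this follows from $\operatorname{Var}\xi_j\le s^2/(2a_0)$.

Let $\mathcal G$ be generated by $\xi_0$ and all the $\zeta_{j1},\zeta_{j2}$. Every $\xi_j$, and every constant $\xi-\Pi\xi$, is $\mathcal G$-measurable. Given $\mathcal G$, the functions $\Pi\xi$ on different cells are independent and Gaussian. On cell $j$ the conditional mean is $s\sum_{i=0}^2\zeta_{ji}r_i$. The conditional covariance is the non-random operator

$$s^2\Big(\int_0^1\Pi\rho_u\otimes\Pi\rho_u\,du-r_1\otimes r_1-r_2\otimes r_2\Big).$$

*Reducing large conditional means.* For $l\ge0$, divide the cell into $2^l$ equal intervals. Let $r_{il}$ equal, on each of them, the mean of $r_i$ with weight $e^{a_1t}$. Then $q_{il}=r_i-r_{il}$ belongs to $V_1(J)$. Applying (C.4) on each interval gives $\|q_{il}\|_*\le C2^{-l/2}$.

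Let $l_{ji}$ be the least $l\ge0$ with $|\zeta_{ji}|\le2^{l/4}$. Define a $\mathcal G$-measurable step function by

$$\bar\mu=(\xi-\Pi\xi)+s\sum_{i=0}^2\zeta_{ji}\,r_{i,l_{ji}}\qquad\text{on cell }j.$$

Since $2^{l_{ji}}\le1+2\zeta_{ji}^4$, it has at most $CT$ jumps on average. On cell $j$, the conditional mean of $\xi-\bar\mu$ is $s\sum_i\zeta_{ji}q_{i,l_{ji}}$.

*Matching.* On every cell, apply Lemma C.3 to each of the variables

$$\ell_{il}=W(s2^{l/4}q_{il})\quad(0\le i\le2,\ l\ge0),\qquad\ell_*=\frac{s^2}2\Big(\int_0^1H_2(\Pi\rho_u)\,du-H_2(r_1)-H_2(r_2)\Big).$$

As $Ks^2\le1$, the values of $\beta$ are at most $C2^{-l/4}$ and $C$ respectively. Their sum on a cell is bounded.

Let $\nu_0$ be the sum of all the resulting measures $\nu$. It is non-random, so we may take $\mu^0=\mathrm{CP}(\nu_0)$ independent of $\xi$.

Let $\nu_1$ be the sum of the measures $\nu^\vartheta$, with the following choices on cell $j$:

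- $\vartheta=1$ for $\ell_*$;
- $\vartheta=2^{-l/4}\zeta_{ji}$ for $\ell_{il}$ with $l=l_{ji}$;
- $\vartheta=0$ for every other $\ell_{il}$.

Given $\mathcal G$, take $\mu^1=\bar\mu+\mathrm{CP}(\nu_1)$. Both $\mu^0$ and $\mu^1$ have at most $CT$ jumps on average.

Apply Lemma C.1 to $\xi+S\mu^0$ and $\mu^1$, conditionally on $\mathcal G$. The terms $W(\bar\mu)$ cancel, and what remains is the sum of the residuals. The contributions of different cells are independent and centred, and each has $L^2$ norm at most $C2^{-K/2}$. The conditional total variation distance is thus at most $C\sqrt T\,2^{-K/2}$. Averaging over $\mathcal G$ completes the proof. ∎

**Proof of Proposition 5.1.** It suffices to find $\mu^0,\mu^1$, each having more than $m$ jumps with probability at most $\varepsilon/3$, such that $d_{TV}(\bar P_0,\bar P_1)\le\varepsilon/3$.

The change of units $X_t\mapsto h^{-1/2}X_{ht}$ replaces $(a,T)$ by $(ah,T/h)$ and preserves the number of jumps. Write $w,n,L,\psi$ for the values at $a_0$, which this change leaves unaltered. Let $A\ge1$ be a constant, fixed in Case 1. Once $A$ is fixed, $C$ may depend on $\varepsilon$, and $c$ is chosen last.

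*Case 1: $m\ge Aw$.* Here $n\le2m$ and $\psi\le Cm^2/\log(e+m)$. Rescale so that the horizon is $N=\lceil2m/A\rceil\le3m/A$. For small $c$,

$$a_1T\le a_0T+\sqrt{c\psi}\le2m/A\le N,$$

so the rescaled speeds are at most one.

In Lemma D.2 the expected number of jumps is at most $3Cm/A$. Fix $A$ so that this is at most $\varepsilon m/3$, and use Markov's inequality. A choice of $K\le C\log(e+m)$ makes the total variation bound at most $\varepsilon/3$. Finally, the rescaled $s^2$ is at most $c\psi/N^2\le Cc/\log(e+m)$. So the hypothesis $Ks^2\le1$ holds for small $c$.

*Case 2: $m<Aw$, $m^2\ge w$ and $a_0T\ge1$.* Here $n\le Ca_0T$ and $L\le2m/\sqrt w$, so $\psi\le Cwm/L$. Since $\psi\le2n^2$, we have $a_1\le2a_0$ for small $c$.

Rescale so that $a_1=1$. The horizon then lies in $[1\vee(w/2),\,2w]$, and $s^2\le Ccm/(wL)$. Take $K=\lceil2L\rceil$, so that

$$Ks^2\le Ccm/w,\qquad2^{-K/2}\le\sqrt w/m.$$

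For small $c$, Lemma D.1 applies. It gives at most $Ccm$ jumps on average and total variation at most $Cc$, which suffices.

*Case 3: the remaining values.* Now $m<Aw$, and either $m^2<w$ or $w<2$. In both cases $\psi\le Cw^{3/2}$. The hypothesis becomes $\delta T(2a_0T+\delta T)\le Ccw^{3/2}$, which implies $(\delta T)^2\le Ccw$ for $c\le1$.

Take $\mu^0=\mu^1=0$. The Kullback–Leibler divergence between the two laws is

$$\frac{\delta^2}2\int_0^TE_{a_0,0}X_t^2\,dt\le\frac{\delta^2T}2\min\Big(T,\frac1{2a_0}\Big)\le\frac{(\delta T)^2}w\le Cc.$$

Pinsker's inequality finishes this case.

The statement about estimators follows by using the test that selects the nearer of $a_0^2$ and $a_1^2$. ∎

**Proof of Proposition 5.2.** Rescale so that $\bar a=1$. Suppose that $m_T\ge\varepsilon\sqrt T$ along a subsequence, for some $\varepsilon>0$. Fix $K\ge2$ and $\theta>0$, and apply Lemma D.1 with $a_1=1$ and $s^2=\theta/(K\sqrt T)$. For large $T$, both speeds lie in $[\underline a,\bar a]$.

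Choose $\theta$, independently of $K$, so that the mean and variance in Lemma D.1 are at most $m_T/2$. By Chebyshev's inequality, $\mu^0$ and $\mu^1$ have at most $m_T$ jumps with probability tending to one. The lemma also gives $d_{TV}(\bar P_0,\bar P_1)\le C\theta2^{-K/2}$.

On the other hand, $\sqrt T\,\delta\to\theta/(2K)$. If (4.2) holds, the probabilities of $\{\check a>(a_0+a_1)/2\}$ under $\bar P_1$ and $\bar P_0$ differ in the limit by

$$2\Phi\Big(\frac\theta{4\sqrt2\,K}\Big)-1.$$

This is of order $1/K$, so it exceeds $C\theta2^{-K/2}$ for large $K$. That is a contradiction. ∎

**Proof of Corollary 5.1.** Part (i) combines Propositions 4.3 and 5.2.

On $[\underline a,\bar a]$, the function $\psi_m$ has the order of

$$(T+m)^{3/2}+\frac{m(T+m)}{\log(e+m^2/T)}.$$

This is $O(T^{3/2})$ exactly when $m=O(\sqrt T)$. It is $o(T^2)$ uniformly for $m\le T$, and has the order of $m^2/\log m$ for $m>T$. So it is $o(T^2)$ exactly when $m=o(T\sqrt{\log T})$.

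Sufficiency in (ii) and (iii) now follows from Proposition 4.2. Necessity follows from Proposition 5.1 with $a_0=\underline a$ and $a_1^2=\min\{\bar a^2,\ a_0^2+c\psi_m(a_0)/T^2\}$. ∎

**Proof of Corollary 5.2.** We have $\psi_m(0)\asymp b_m^2$. The level follows from Proposition 4.1(i). If $(aT)^2>C\psi_m(0)$, then by Proposition 4.1(ii) the set $\mathcal A_m$ cannot contain both $0$ and $a$. It contains the true $a$ with probability at least $1-\alpha$, which gives the power. Part (ii) is Proposition 5.1 with $a_0=0$ and $\varepsilon=\alpha$. ∎
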